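# The cost of digital payoffs in robust goal-reaching with several background risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Xu and Zhuang showed that a digital option maximizes the worst-case probability of reaching a goal when the investor bears one background risk of unknown dependence. We determine how far this extends to $n$ background risks with known marginals, in complete markets with an atomless, integrable pricing kernel. Suppose that background gains can never exceed the goal. In the worst case over markets and marginals, a digital option then needs exactly $n$ times the least capital that secures a given success probability. For a portfolio of $k$ digital options, with $k\ge2$ fixed, the factor is asymptotic to $n/((k-1)\log_2 n)$. It stays bounded if and only if $k$ grows at least linearly in $n$. If gains may exceed the goal, two risks already make the factor infinite for every $k$. At equal capital the loss is mild: in any fixed market, the worst ratio between the shortfall probability of the best digital option and the optimal one tends to $4/3$ as the former tends to zero.

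**Keywords:** Background risk; Dependence uncertainty; Digital option; Goal-reaching; Quantile formulation

## 1 Introduction

An investor who only wants to reach a wealth target should buy a digital option, which pays the target in the cheapest states and nothing elsewhere. This principle goes back to Kulldorff (1993) and Browne (1999). It underlies the quantile hedging of Föllmer and Leukert (1999), and He and Zhou (2011) derive it by the quantile formulation.

Most investors also bear risks that cannot be traded and whose dependence on the market is hard to estimate. Hou and Xu (2016), Li et al. (2023), Chen and Xu (2026) and Fan and Xu (2026) study one such risk under mean-variance or utility criteria. Chi et al. (2022) treat the goal-reaching criterion and find that the optimal payoff is still a digital option. Their proof rests on the formula of Makarov (1981) and Rüschendorf (1982) for the sum of two random variables.

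In practice there are several background risks, and their mutual dependence is unknown as well. No comparable formula is then available. The closest results concern reinsurance under worst-case value at risk. Fadina et al. (2025) and Boonen et al. (2025) show that layer contracts are optimal for two risks. For more risks they require convex or concave tails and indemnities, so that the convolution bounds of Blanchet et al. (2025) are sharp. We know of no earlier bound, upper or lower, on what a goal-reaching investor loses by keeping the digital shape when there are several background risks.

In this paper we give matching bounds. Let $\Gamma(n,k)$ be the worst-case factor by which the required capital grows when an investor with $n$ background risks is restricted to $k$ digital options. We assume that background gains cannot exceed the goal; the marginals are otherwise arbitrary. We prove that $\Gamma(n,1)=n$ and that, for $k\ge 2$,
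$$\frac{n}{\big\lceil (k-1)\log_2\big(1+\frac n{k-1}\big)\big\rceil}\le \Gamma(n,k)\le\Big(1+\sqrt{\tfrac{n-1}{k}}\Big)^2 .$$
The lower bound is asymptotically exact as $n\to\infty$ whenever $\log k=o(\log n)$. Thus a second option saves a factor $\log_2 n$, but a bounded factor requires order $n$ options. Without the assumption on gains, no finite bound holds for any $k$, even when $n=2$.

The markets in these examples are built for the purpose. In every market, however, digital options can be suboptimal with two risks, and we find the sharp constant $4/3$ for the loss in small shortfall probabilities.

We view the adversary's task as a continuous version of bin covering (Assmann et al., 1984). One of our proofs fills bins greedily in decreasing order, like the algorithm analyzed by Hellwig and Souza (2011). Our weighting arguments are dual bounds in the sense of Rüschendorf (1982) and Embrechts and Puccetti (2006). Geometric rounding and randomly shifted grids are standard devices from approximation algorithms.

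Section 2 sets up the model. Section 3 constructs the examples, and Section 4 proves the upper bounds. Section 5 compares shortfall probabilities, and Section 6 concludes. Two technical lemmas are proved in the appendix.

#### Notation

We write $F_X$ for the distribution function of $X$, $F_X^{-1}$ for its left-continuous quantile function, and $|J|$ for Lebesgue measure. Monotonicity is meant in the weak sense. A step function has finitely many steps.

## 2 Portfolio selection with several background risks

### 2.1 Model setting

We use the complete Brownian market of Chi et al. (2022, Section 2). A *payoff* is a nonnegative $\mathcal F_T$-measurable random variable $X$. Its cost is $\mathbb E[\rho X]$, where $\rho>0$ is the pricing kernel. The following assumption is in force throughout.

**Assumption 2.1.** The pricing kernel is atomless and integrable. The probability space carries a uniform random variable independent of $\mathcal F_T$.

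Given a goal $\xi>0$ and distributions $F_1,\dots,F_n$, the robust success probability of $X$ is
$$V(X)=\inf_{Y_1\sim F_1,\dots,Y_n\sim F_n}\mathbb P(X-Y_1-\dots-Y_n\ge\xi).$$
Every coupling can be realized, so $V(X)$ depends only on the law of $X$. Choose constants $\xi_i$ with sum $\xi$, and put $Z_i=Y_i+\xi_i$ and $S=Z_1+\dots+Z_n$. The goal is missed exactly when $S>X$.

Fix $v\in(0,1)$ and call $X$ *safe* if $V(X)\ge v$. Let $c(v)$ be the infimum of the costs of safe payoffs. Let $c_k(v)$ be the same infimum over payoffs with at most $k$ distinct positive values.

**Assumption 2.2.** $\xi+\sum_i\operatorname{ess\,inf}Y_i\ge0$.

This says that background gains cannot exceed the goal. It holds, for example, if all the risks are losses. When it holds, we choose the $\xi_i$ so that every $Z_i\ge0$.

**Definition 2.1.** $\Gamma(n,k)$ is the least constant such that $c_k(v)\le\Gamma(n,k)\,c(v)$ for all markets, all $v\in(0,1)$, and all $\xi,F_1,\dots,F_n$ satisfying Assumption 2.2.

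### 2.2 Quantile formulation

A *profile* is a decreasing function $G:(0,1]\to[0,\infty)$. The profile of $X$ is its decreasing rearrangement. Put
$$\pi(t)=\int_0^tF_\rho^{-1}(s)\,ds,\qquad \Pi(G)=\int_0^1G\,d\pi=\int_0^\infty\pi(|\{G>x\}|)\,dx .$$
The function $\pi$ is continuous, convex and strictly increasing, and $G(t)\pi(t)\le\Pi(G)$.

By the Hardy–Littlewood inequality, a payoff with profile $G$ costs at least $\Pi(G)$, with equality for $G(F_\rho(\rho))$. We may therefore work with profiles. If $G$ has $k$ positive values, then $G(F_\rho(\rho))$ is a sum of $k$ digital options $\kappa\mathbf 1_{\{\rho\le b\}}$. A bond position counts as one such option.

Under Assumption 2.2, let $\mu_i$ be the law of $Z_i$ and put
$$N(y)=\sum_i\mu_i((y,\infty)).$$
An *allocation* is a measurable map $z:(0,1)\to[0,\infty)^n$ with $|\{z_i\in B\}|\le\mu_i(B)$ for all $i$ and all Borel sets $B\subset(0,\infty)$. We call a positive entry $z_i(s)$ an *item* of type $i$ placed at $s$. Thus $\mu_i$ is the supply of type $i$, each point holds at most one item of each type, and $N(y)$ is the total mass of items larger than $y$. The allocation *covers* $G$ on $J$ if $\sum_iz_i>G$ almost everywhere on $J$.

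Any measure of mass $b$ on $[0,\infty)^n$ is the image of Lebesgue measure on any set of measure $b$. We use this to place and move items without further comment.

**Lemma 2.1.** *Let Assumption 2.2 hold.*

*(i) A profile that can be covered on $(u,1)$ for some $u<v$ is not safe. For step profiles the converse also holds.*

*(ii) $c(v)$ is the infimum of $\Pi(G)$ over safe, strictly positive step profiles.*

*Proof.* (i) Given a cover, place the unused part of $\mu_i$, including its atom at zero, on $\{z_i=0\}$. This gives a coupling with $\mathbb P(S>X)\ge1-u>1-v$.

Conversely, suppose that $X$ has finitely many values and that some coupling has $\mathbb P(S>X)=1-u>1-v$. List the values $x$ in decreasing order along $(u,1)$, giving each an interval of length $\mathbb P(X=x,S>X)$. The resulting function dominates $G$ almost everywhere on $(u,1)$. On each interval, place the law of $(Z_1,\dots,Z_n)$ restricted to $\{X=x,S>X\}$. This covers $G$.

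(ii) Let $G$ be safe. Round $\min\{G,G(v/2)\}$ up to a positive multiple of $\epsilon$. The resulting step profile costs at most $\Pi(G)+\epsilon\pi(1)$. It dominates $G$ on $(v/2,1)$, so it is safe by (i). ∎

## 3 Lower bounds

In our examples the risks have $m$ widely separated scales. At each scale, one unit of capital forces the adversary to spend two items where one would otherwise suffice. This doubles a deficit that is passed on to the next scale, and $m$ doublings make the payoff safe. An investor with few options must obtain the same product from a few large factors.

### 3.1 Construction

Fix $v\in(0,1)$, integers $\nu\ge2$ and $m\ge1$, and $\eta\in(0,1/2)$. Put $M=\nu!$, $\bar f=(m+1)(M+1)$ and
$$\beta=\frac\eta2\min\Big\{v,\frac{1-v}m\Big\},\quad \tau=\frac\beta{2\nu^m},\quad \zeta=\frac\tau{2^{m+2}},\quad \delta=\frac\zeta{\bar f},\quad D=\frac{1-v+\delta}m .$$
Let $t_0=0$, $t_{m+2}=1$ and
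$$t_j=v+\tau+(j-1)D\quad(1\le j\le m),\qquad t_{m+1}=t_m+D-(2^m-\tfrac12)\tau .$$
Consecutive points are more than $\zeta$ apart, and $t_j-t_{j-1}\ge2\beta/\eta$ for $1\le j\le m$. We choose a market in which
$$\pi(t_j-\beta)>(1-\eta)\pi(t_j)\quad(1\le j\le m),\qquad \pi(t_j+\zeta)>\frac\nu\eta\,\pi(t_j)\quad(1\le j\le m+1).\tag{3.1}$$
These inequalities hold if $\pi'=\gamma^j$ on $(t_{j-1},t_j)$ and $\gamma$ is large. They are strict and homogeneous in $\pi$, so Lemma A.1 provides such a market.

Put $a_j=1/\pi(t_j)$ for $1\le j\le m$, and $\varepsilon=\eta/\pi(t_{m+1})$. By (3.1),
$$\nu a_{j+1}<\eta a_j\quad(j<m),\qquad 2\varepsilon<a_m .\tag{3.2}$$

We use two models. In both, $Z_i$ is distributed as a discrete variable $Z_i^\circ$ plus independent uniform noise on $(\varepsilon/n,2\varepsilon/n)$. The marginals are therefore bounded and continuous. Every coupling of the $Z_i$ lifts to a coupling of the $Z_i^\circ$, and conversely, in such a way that $S^\circ=\sum_iZ_i^\circ$ satisfies $\varepsilon<S-S^\circ<2\varepsilon$.

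**Model A.** There are $n=\nu$ risks. Each $Z_i^\circ$ equals $a_j$ with probability $D/n$, for $j=1,\dots,m$, and equals zero otherwise. We take $Y_i=Z_i-\mathbb EZ_i$ and $\xi=n\mathbb EZ_1$. Assumption 2.2 holds.

**Model B.** There are $n=2$ risks. Put $x_{j,l}=j(M+1)a_1+la_j$. For each $j=1,\dots,m$:

- $Z_1^\circ$ takes each of the values $x_{j,1},\dots,x_{j,M}$ with probability $D/M$;
- $-Z_2^\circ$ takes each of the values $x_{j,0},\dots,x_{j,M-1}$ with probability $D/M$.

With the remaining probability $1-mD$, each $Z_i^\circ$ takes a value so negative that it forces $S<0$. We take any $\xi>0$ and $Y_i=Z_i-\xi/2$.

**Lemma 3.1.** *Let $L_j\in\{1,\dots,\nu\}$ and $0\le B_j\le D/L_j$. In both models there is a coupling with disjoint events $E_1,\dots,E_m$, each of probability $D$, such that $E_j$ splits into three parts:*

- *a part of probability $B_j$ on which $S^\circ=L_ja_j$;*
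- *a part of probability $D-L_jB_j$ on which $S^\circ=a_j$;*
- *a remainder on which $S^\circ=0$.*

*Proof.* In Model A, give the value $a_j$ to $L_j$ uniformly chosen risks on the first part, and to one uniformly chosen risk on the second. All other entries are zero.

In Model B, let $Z_1^\circ=x_{j,l}$ on $E_j$, with $l$ uniform on $\{1,\dots,M\}$. On a subevent of probability $D-L_jB_j$, chosen independently of $l$, put $-Z_2^\circ=x_{j,l-1}$. On the rest of $E_j$, put $-Z_2^\circ=x_{j,l-L_j}$ if $L_j$ divides $l$, and $-Z_2^\circ=x_{j,l}$ otherwise. Since $L_j$ divides $M$, both rules map $\{1,\dots,M\}$ bijectively onto $\{0,\dots,M-1\}$. ∎

### 3.2 Capital requirements

**Lemma 3.2.** *In both models, $c(v)\le(1+\eta)m+2\eta$.*

*Proof.* Let $X$ have the profile
$$2\varepsilon\mathbf 1_{(0,t_{m+1}]}+(1+\eta)\sum_{j=1}^ma_j\mathbf 1_{(t_{j-1},t_j]},$$
which costs at most $(1+\eta)m+2\eta$. Suppose that $E=\{S>X\}$ has probability greater than $1-v$ under some coupling. We construct a score $\Psi$ such that, on $E$,
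$$\Psi\ge0,\qquad S^\circ>0\Rightarrow\Psi\ge2^{-m},\qquad S^\circ>(1+\eta)a_j\Rightarrow\Psi\ge2^{1-j},\tag{3.3}$$
and such that
$$\mathbb E[\Psi\mathbf 1_E]\le D(1-2^{-m})+\zeta .\tag{3.4}$$

In Model A, let $\Psi=\sum_if(Z_i^\circ)$, where $f(a_j)=2^{-j}$ and $f(0)=0$. By (3.2), a sum above $(1+\eta)a_j$ requires an entry larger than $a_j$ or two entries equal to $a_j$. This gives (3.3). Also $\mathbb E\Psi=D(1-2^{-m})$, which gives (3.4).

In Model B, let $f(x_{j,l})=j(M+1)+l2^{-j}$, and let $f=0$ elsewhere, so that $0\le f\le\bar f$. Put $\Psi=f(Z_1^\circ)-f(-Z_2^\circ)$. On $E$, both $Z_1^\circ$ and $-Z_2^\circ$ are among the points $x_{j,l}$. Moreover $S^\circ\ge0$, because these points are more than $2\varepsilon$ apart. If their first indices differ, then $\Psi\ge1$. Otherwise $S^\circ=la_{j'}$ and $\Psi=l2^{-j'}$ for some $j'$ and some integer $l\ge0$. In that case $S^\circ>(1+\eta)a_j$ forces $l\ge1$ if $j'<j$, $l\ge2$ if $j'=j$, and $l\ge4^{j'-j}$ if $j'>j$. This proves (3.3). Finally, $E$ omits probability less than $\delta$ from the event $\{f(-Z_2^\circ)>0\}$. Hence $\mathbb E[\Psi\mathbf 1_E]\le\mathbb E\Psi+\delta\bar f$, which is (3.4).

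Now let $\varphi=2^{1-j}$ when $X$ takes its value on $(t_{j-1},t_j]$, for $j\le m+1$, and let $\varphi=0$ when $X=0$. By (3.3), $\Psi\ge\varphi$ on $E$. Since $\varphi\le1$,
$$\mathbb E[\Psi\mathbf 1_E]\ge\mathbb E\varphi-v=\tau+D(1-2^{1-m})+2^{-m}\big(D-(2^m-\tfrac12)\tau\big)=D(1-2^{-m})+2\zeta .$$
This contradicts (3.4), so $X$ is safe. ∎

**Lemma 3.3.** *In both models,*
$$c_k(v)\ge(1-\eta)^2\min\big\{\nu,\ (k-1)(2^{m/(k-1)}-1)\big\},$$
*where the second entry is read as $+\infty$ for $k=1$.*

*Proof.* Let $G$ be safe with at most $k$ positive values. We may assume $\Pi(G)\le\nu$. Then (3.1) gives
$$G(t_j+\zeta)<\eta a_j\quad(j\le m),\qquad G(t_{m+1}+\zeta)<\varepsilon .\tag{3.5}$$
Put $L_j=1+\lfloor G(t_j-\beta)/a_j\rfloor$. If some $L_j>\nu$, then $\Pi(G)\ge\nu a_j\pi(t_j-\beta)\ge(1-\eta)\nu$. So assume that all $L_j\le\nu$. Define
$$B_1=\tau+2\zeta,\quad B_{j+1}=L_jB_j,\qquad e_0=v-\zeta,\quad e_j=t_j+\zeta+D-L_jB_j .$$
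Then $B_j\le\beta\le D$ for $j\le m+1$, and $e_{j-1}=t_j+\zeta-B_j>t_j-\beta$ for $j\le m$.

Arrange the coupling of Lemma 3.1 along $(0,1)$ as follows. Put the first part of $E_j$ on $(e_{j-1},t_j+\zeta]$, where $G<L_ja_j$. Put the second part on $(t_j+\zeta,e_j]$, where $G<a_j$. Put all the remainders on $(e_m,e_0+mD]$, noting that $e_0+mD<1$.

If $G\le\varepsilon$ on $(e_m,1)$, this gives $\mathbb P(S>X)\ge mD>1-v$, which is impossible. Hence $G(s)>\varepsilon$ for some $s>e_m$. This has two consequences.

First, $\prod_jL_j\ge2^m$. Otherwise $B_{m+1}\le(2^m-1)(\tau+2\zeta)\le(2^m-\frac12)\tau$. Then $e_m\ge t_{m+1}+\zeta$, contrary to (3.5).

Second, at most $k-1$ of the $L_j$ exceed one. Each such $j$ gives a value of $G$ in $[a_j,\nu a_j)$, these intervals are disjoint, and $G(s)$ is a further positive value below $a_m$.

For $k=1$ the two consequences are incompatible. For $k\ge2$, the intervals $(\eta a_j,G(t_j-\beta))$ with $L_j\ge2$ are disjoint by (3.2). Therefore
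$$\Pi(G)\ge\sum_{j:L_j\ge2}(L_j-1-\eta)a_j\pi(t_j-\beta)\ge(1-\eta)^2\sum_j(L_j-1).$$
By the inequality of arithmetic and geometric means, the last sum is at least $(k-1)(2^{m/(k-1)}-1)$. ∎

We can now state the main result of this section.

**Theorem 3.4.** *Fix $v\in(0,1)$.*

*(i) For $n\ge2$ we have $\Gamma(n,1)\ge n$ and*
$$\Gamma(n,k)\ge\frac n{\big\lceil(k-1)\log_2\big(1+\frac n{k-1}\big)\big\rceil},\qquad k\ge2 .$$
*These bounds hold already at level $v$, with identically distributed, bounded, continuous risks of mean zero.*

*(ii) If Assumption 2.2 is dropped, then for every $k\ge1$ and $C<\infty$ there are a market and two bounded continuous risks with $c_k(v)>C\,c(v)$.*

*Proof.* Take $m=1$ if $k=1$, and $m=\lceil(k-1)\log_2(1+\nu/(k-1))\rceil$ otherwise. Lemmas 3.2 and 3.3 give $c(v)\le(1+\eta)m+2\eta$ and $c_k(v)\ge(1-\eta)^2\nu$. For (i), use Model A and let $\eta\to0$. For (ii), use Model B and let $\nu\to\infty$. ∎

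**Remark 3.1.** For one continuous background risk, Chi et al. (2022) prove that a single digital option is optimal, with no restriction on gains. By part (ii), that statement has no approximate version for two risks, even with any fixed number of options and any fixed multiple of the capital.

## 4 Upper bounds

Assumption 2.2 holds throughout this section. The marginals need not be continuous.

### 4.1 An exchange argument

Let $G$ equal $x_j$ on $(t_{j-1},t_j]$ and zero beyond $t_m$, where $t_0=0$ and $x_1>\dots>x_m>x_{m+1}=0$. Let $G_j^-$ be obtained by replacing $x_j$ with $x_{j+1}$, and put
$$G_j^+=\big(G+(n-1)x_j\big)\mathbf 1_{(0,t_j]} .$$

**Lemma 4.1.** *If $G$ is safe, then for each $j$ at least one of $G_j^-$ and $G_j^+$ is safe.*

*Proof.* Otherwise there are allocations $z^-$ and $z^+$ that cover $G_j^-$ and $G_j^+$ on a common interval $(u,1)$, with $u<v$. Split $(u,1)$ into the sets $J_+$, $J$, $J_-$ on which $G>x_j$, $G=x_j$, $G<x_j$, respectively. Call an item *large* if it exceeds $x_j$.

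At each point of $J_+\cup J$, the allocation $z^+$ has sum above $nx_j$, so it has a large item. Its small items there sum to at most $(n-1)x_j$. After they are deleted, $z^+$ still covers $G$ on $J_+\cup J$.

Let $\alpha^\pm$ be the mass of large items that $z^\pm$ uses on $J_+$. Let $E\subset J\cup J_-$ be the set on which $z^-$ has a large item. Then
$$N(x_j)-\alpha^+\ge|J|,\qquad N(x_j)-\alpha^-\ge|E| .$$
Cover $J_+$ with whichever allocation has the smaller $\alpha^\pm$. Large items of mass at least $\max\{|J|,|E|\}$ remain available. So do all the small items that $z^-$ places on $(J\cup J_-)\setminus E$.

Keep $z^-$ on $J_-\setminus E$. Its vectors on $J\setminus E$ have sums above $x_{j+1}$, so they cover any point of $J_-$. Move as many of them as possible to $J_-\cap E$. The part of $J\cup J_-$ that is still uncovered has measure
$$|J|+\big(|J_-\cap E|-|J\setminus E|\big)^+=\max\{|J|,|E|\}.$$
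Give each of its points one large item. Now $G$ is covered on $(u,1)$, a contradiction. ∎

**Theorem 4.2.** *For all $n,k\ge1$,*
$$\Gamma(n,1)=n,\qquad \Gamma(n,k)\le\Big(1+\sqrt{\tfrac{n-1}k}\Big)^2 .$$
*Consequently, a sequence $\Gamma(n,k_n)$ is bounded if and only if $\liminf_n k_n/n>0$.*

*Proof.* Take any safe step profile. Among the safe step profiles below it, choose $G$ with the fewest positive values. We may assume $G\ne0$. No $G_j^-$ is safe, so every $G_j^+$ is safe. In particular $G_1^+=nx_1\mathbf 1_{(0,t_1]}$ is safe and costs at most $n\Pi(G)$. With Lemma 2.1(ii) and Theorem 3.4, this proves $\Gamma(n,1)=n$ and settles the case $n=1$.

Let $n\ge2$ and $R=1+\sqrt{(n-1)/k}$. Put $j_1=1$, and let $j_{q+1}$ be the first $j\le m$ with $x_j<x_{j_q}/R$, as long as one exists. Raise each $x_j$ to the smallest $x_{j_q}\ge x_j$. This gives a profile $\widehat G$ with $G\le\widehat G\le RG$. If it has at most $k$ positive values, we are done.

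Otherwise, since the intervals $(x_{j_q}/R,x_{j_q})$ are disjoint,
$$(1-1/R)\sum_{q\le k}x_{j_q}\pi(t_{j_q})\le\Pi(G).$$
Choose $q\le k$ with the smallest summand. The profile $(\widehat G+(n-1)x_{j_q})\mathbf 1_{(0,t_{j_q}]}$ has $q$ positive values and dominates $G_{j_q}^+$. Its cost is at most
$$\Big(R+\frac{(n-1)R}{k(R-1)}\Big)\Pi(G)=R^2\,\Pi(G).$$

The last assertion follows because the lower bounds of Theorem 3.4(i) diverge as $n/k\to\infty$. ∎

### 4.2 The exact asymptotic factor

We next show that the doubling mechanism of Section 3 is asymptotically the worst possible.

**Proposition 4.3.** *Let $n,k\ge2$ and $Q=\lceil k\log_2n\rceil$. If $n\ge3Q^6$, then*
$$\Gamma(n,k)\le\Big(1+\frac1{2\ln Q}\Big)\frac n{(k-1)\log_2(n/Q^5)}+\frac{6kn}{Q^2}.$$

*Proof.* Put
$$K=\frac n{Q^5}\ge3Q,\qquad L=3QK,\qquad R=Q^2,\qquad r=\frac{1+1/\ln R}{(k-1)\log_2K}.$$
The asserted bound is $nr+2kLR$. Let $G$ be a safe, strictly positive, left-continuous step profile. By a change of monetary unit, assume $\Pi(G)=1$. We define finitely many test profiles and show that one of them is safe.

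*Step 1: cells.* For $g\in[1,R)$, divide $(0,1]$ into the cells $I_j=\{s:b_{j-1}<\pi(s)\le b_j\}$, where $b_j=gR^j$ and $j\in\mathbb Z$. Let $M_j=\sup_{I_j}G\pi$, with $M_j=0$ for an empty cell. Let $H=G\circ\pi^{-1}$, extended by zero beyond $\pi(1)$. Since $H$ is decreasing,
$$M_j\le b_{j-1}H(b_{j-1})+\int_{b_{j-1}}^{b_j}H .$$
If $\log_Rg$ is uniform on $[0,1)$, the mean of $\sum_jb_jH(b_j)$ is $1/\ln R$. We may therefore fix $g$ so that
$$\sum_jM_j\le1+1/\ln R .\tag{4.1}$$

Keep only the finitely many cells that meet $(v/2,1]$. Let $s_j$ be the right endpoint of $I_j$, and put $y_j=1/b_{j-1}$. Then $G<y_j$ on $I_j$, $y_{j+1}=y_j/R$, and $y_j\pi(s_j)\le R$. Let $\mathcal T$ consist of the $s_j$ and the jump points of $G$ in $(v/2,1]$.

*Step 2: tests.* Choose $t\in\mathcal T\cap I_j$ and cell indices $c_1<\dots<c_l<j$, where $0\le l\le k-1$. Put
$$(\tau_a,\eta_a,L_a)=(s_{c_a},y_{c_a},L)\quad(a\le l),\qquad(\tau_{l+1},\eta_{l+1},L_{l+1})=(t,y_j,Q).$$
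The corresponding test profile is
$$\frac{nr}{\pi(t)}\mathbf 1_{(0,t]}+\sum_{a=1}^{l+1}2L_a\eta_a\mathbf 1_{(0,\tau_a]} .\tag{4.2}$$
It has at most $k$ positive values and costs at most $nr+2kLR$.

Suppose that no test is safe. There are finitely many, so each can be covered on a common interval $(u,1)$, with $u\in(v/2,v)\setminus\mathcal T$. We shall cover $G$ on $(u,1)$, which is a contradiction.

Discard the cells to the left of $u$, number the others $1,2,\dots$, and set $s_0=u$. Define
$$d_j=s_j-u-N(y_j),\qquad A_0=0,\qquad A_j=A_{j-1}+(Q_j-1)(d_j+A_{j-1}),\tag{4.3}$$
where $Q_j=1+\lfloor M_j/r\rfloor$ if $d_j+A_{j-1}>0$, and $Q_j=1$ otherwise. By (4.1),
$$\sum_j(Q_j-1)\le(k-1)\log_2K\le Q-1 .\tag{4.4}$$

*Step 3: a greedy cover.* We prove by induction that $G$ can be covered on $(u,s_j]$ with items of total mass at most $s_j-u+A_j$.

Start from such a cover for $j-1$. Moving right from $s_{j-1}$, place one unused item larger than $y_j$ at each point. If this reaches $s_j$, the induction step is complete. Otherwise these items run out at some $\sigma<s_j$. All of them have then been used, so
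$$N(y_j)\le\sigma-u+A_{j-1}.\tag{4.5}$$
Thus $0<s_j-\sigma\le d_j+A_{j-1}$, and hence $Q_j>M_j/r$. By (4.3), it suffices to cover $(\sigma,s_j]$ with at most $Q_j$ items at each point.

Suppose that this has been done up to $t'\in[\sigma,s_j)$, and let $t$ be the next point of $\mathcal T$. On $(t',t]$ the profile $G$ equals a constant $x<y_j$. The mass $U$ of the items used so far satisfies
$$U\le\sigma-u+A_{j-1}+Q(t'-\sigma).\tag{4.6}$$
By Lemma A.2 there are $c_1<\dots<c_l\le j-1$, with $l\le k-1$, such that
$$y_{c_a}\ge Ly_{c_{a+1}}\quad(a<l),\qquad(L-1)\sum_{a=1}^lL^{l-a}d_{c_a}\ge A_{j-1}.\tag{4.7}$$
Take a cover of the test (4.2) determined by these indices and $t$.

*Step 4: extracting unused items.* Let $\mu_i'\le\mu_i$ be the supply used so far by the greedy cover. In the test cover, mark an item of type $i$ and size $y$ as *old* with probability $(d\mu_i'/d\mu_i)(y)$, and as *new* otherwise. All masses below are averaged over this marking. The old items have mass at most $U$. The new items fit within the unused supply $\mu_i-\mu_i'$. In particular, none of them exceeds $y_j$.

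At each point of $(u,t]$, repeat the following operation while the remaining new items sum to more than $nr/\pi(t)$. Remove new items in decreasing order of size until the removed items sum to more than $x$, and call them a *bundle*.

There are at most $n$ items at the point, and $Q_j\le n$. The $Q_j$ largest remaining new items therefore sum to more than $Q_jr/\pi(t)>M_j/\pi(t)\ge x$. Hence each bundle has at most $Q_j$ items, of distinct types, and its sum lies in $(x,2y_j]$. Let $B$ be the total mass of bundles. It remains to show that $B\ge t-t'$, for then the bundles cover $(t',t]$.

Put $\omega_a=L_a\cdots L_{l+1}$ and $\omega_{l+2}=1$. Give each bundle weight one, and give an old item of size $y$ the weight
$$1+\sum_{a=1}^{l+1}(\omega_a-\omega_{a+1})\mathbf 1_{\{y>\eta_a\}} .$$
By (4.7) and $R\ge Q$, we have $\eta_{a-1}\ge L_a\eta_a$ for $2\le a\le l+1$. Thus $\omega_{a+1}/\eta_a$ is increasing in $a$.

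Consider a point of $(\tau_{a-1},\tau_a]$, where $\tau_0=u$. We claim that its old items and bundles have total weight at least $\omega_a$. This is clear if an old item exceeds $\eta_a$. Otherwise each old item and each bundle has weight at least $\omega_{a+1}/(2\eta_a)$ times its size. Their sizes sum to more than $2L_a\eta_a$ by (4.2), which proves the claim.

Integrate the claim over $(u,t]$, and use that the old items larger than $\eta_a$ have mass at most $N(\eta_a)$. With (4.7) and (4.5), this gives
$$\begin{aligned}B+U&\ge t-u+\sum_{a=1}^{l+1}(\omega_a-\omega_{a+1})\big(\tau_a-u-N(\eta_a)\big)\\&\ge t-u+QA_{j-1}+(Q-1)(t-\sigma-A_{j-1})\\&=\sigma-u+A_{j-1}+Q(t-\sigma).\end{aligned}$$
By (4.6), $B\ge Q(t-t')\ge t-t'$. This completes the induction and yields the contradiction. ∎

Combining Proposition 4.3 with Theorem 3.4(i) gives the following theorem.

**Theorem 4.4.** *If $k=k(n)\ge2$ and $\log k=o(\log n)$, in particular if $k\ge2$ is fixed, then*
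$$\Gamma(n,k)=(1+o(1))\,\frac n{(k-1)\log_2n}\qquad\text{as }n\to\infty .$$

## 5 Shortfall probabilities at equal capital

We now fix the market and the capital $x_0>0$. Let $p^*$ be the infimum of $1-V(X)$ over payoffs of cost at most $x_0$. Let $p$ be the same infimum over digital options. Assumption 2.2 is not needed in this section.

**Theorem 5.1.** *(i) For any number of risks with any marginals, if $0<p<1$, then*
$$p^*\ge\big(\tfrac34-\delta(p)\big)p,\qquad\text{where }\ \delta(p)=\frac{\pi(1)}{\pi(1-p)}-1 .$$

*(ii) Let $q\in(0,1)$ satisfy $\pi(1-q)>\pi(1)/2$. There are instances with two identically distributed continuous risks, satisfying Assumption 2.2, in which $p^*\le3q/4$, while $p\le q$ is arbitrarily close to $q$.*

*Hence, in every market, the supremum of $p/p^*$ over instances with $0<p\le q$ tends to $4/3$ as $q\to0$.*

*Proof.* (i) Write $\delta=\delta(p)$ and $p'=(\frac34-\delta)p$, and assume $p'>0$. Put $w(r)=\pi(1-r)$ and $\kappa(r)=x_0/w(r)$. The option that pays $\kappa(r)$ with probability $1-r$ is affordable. Taking the supremum over couplings, we therefore have
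$$\sup\mathbb P(S>\kappa(r))\ge p-r .\tag{5.1}$$

Let $X$ be affordable and put $h=F_X^{-1}(p')$, so that $h\le\kappa(p')$. If $h\le\kappa(0)$, then (5.1) with $r=0$ gives $1-V(X)\ge p'$. Otherwise $h=\kappa(r_2)$ for some $r_2\in(0,p']$, and $r_1=F_X(\kappa(0))<p'$. The budget constraint gives
$$x_0\ge\kappa(0)w(r_1)+(h-\kappa(0))w(p'),$$
which rearranges to
$$w(r_1)-w(r_2)\le\Big(\frac{w(0)}{w(r_2)}-1\Big)\big(w(r_2)-w(p')\big)\le\delta\big(w(r_2)-w(p')\big).$$
The function $w$ is convex and strictly decreasing. A supporting line at $r_2$ therefore yields $r_2-r_1\le\delta(p'-r_2)\le\delta p$.

Take nearly optimal couplings in (5.1) for $r=0$ and $r=r_2$, and mix them with weights $\lambda=r_1/p$ and $1-\lambda$. Up to an arbitrarily small error, the first component supplies probability $r_1$ on which $S>\kappa(0)$. The second supplies probability
$$(1-\lambda)(p-r_2)\ge\big((1-\lambda)^2-\delta\big)p\ge\big(\tfrac34-\lambda-\delta\big)p=p'-r_1$$
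on which $S>h$. Match these events with the quantile levels $(0,r_1]$ and $(r_1,p']$ of $X$. This gives $1-V(X)\ge p'$.

(ii) Let each $Z_i$ be a Bernoulli variable of mean $q/2$ plus independent uniform noise on $(0,\epsilon)$. Let $x_0=w(q/2)+2\epsilon w(0)$, which is the cost of
$$X=2\epsilon+\mathbf 1_{\{F_\rho(\rho)\le1-q/2\}} .$$
If $S^\circ$ is the sum of the two Bernoulli variables, then $2\cdot\mathbf 1_{\{S>X\}}\le S^\circ+\mathbf 1_{\{X=2\epsilon\}}$. Hence $p^*\le3q/4$. The constant payoff $2\epsilon$ shows that $p\le q$.

Consider an affordable option that pays $\kappa$ with probability $1-r$. Since $S>0$, the goal is missed whenever the option does not pay. There are three cases.

- If $\kappa\le1$, disjoint Bernoulli events give a shortfall probability of at least $q$.
- If $1<\kappa\le2$, then $w(r)\le x_0$, so $r\ge q/2-o(1)$ as $\epsilon\to0$. Identical Bernoulli events, placed where the option pays, give at least $\min\{1,r+q/2\}$.
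- If $\kappa>2$, then $w(r)<x_0/2<w(q)$ for small $\epsilon$, so $r>q$.

Thus $p\to q$ as $\epsilon\to0$. The last assertion follows because $\delta(p)\to0$ as $p\to0$. ∎

**Remark 5.1.** Part (ii) applies to every Black–Scholes market with a nonzero risk premium. An arbitrarily small bond position, added to a digital option, can remove almost a quarter of the best digital shortfall probability. With one continuous background risk it removes nothing, by the theorem of Chi et al. (2022).

## 6 Conclusion

The optimality of a digital option in robust goal-reaching does not survive a second background risk. When gains cannot exceed the goal, the worst-case capital factor is exactly $n$ for one option, and asymptotically $n/((k-1)\log_2n)$ for a fixed number $k\ge2$ of options. When gains can exceed the goal, it is infinite already for two risks.

Some questions remain. We have not found $\Gamma(n,k)$ exactly for finite $n,k\ge2$. For $k\le n$ outside the range of Theorem 4.4, our bounds may differ by a logarithmic factor. The examples of Section 3 use pricing kernels with steep jumps in their quantiles, and the capital factor may be smaller for lognormal kernels. The corresponding question for reinsurance layers is not treated here.

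## Appendix A: Two technical results

**Lemma A.1.** *Let $q$ be a positive increasing step function on $(0,1)$. There are markets with one stock, zero interest rate, unit volatility and bounded drift, satisfying Assumption 2.1, in which $\pi$ is arbitrarily close, uniformly on $[0,1]$, to $t\mapsto\int_0^tq\big/\int_0^1q$.*

*Proof.* Let $\mathcal N$ be the standard normal distribution function. Choose a smooth, positive, strictly increasing $h$, with $h$, $1/h$ and $h'$ bounded, such that $h\circ\mathcal N^{-1}$ is close to $q$ in $L^1$. Let $T=1$, let $\mathcal W$ be the Brownian motion, and put $g(t,x)=\mathbb Eh(x+\mathcal W_{1-t})$.

The process $\theta_t=-(g_x/g)(t,\mathcal W_t)$ is bounded. Take it as the drift of the stock. By Itô's formula, the pricing kernel is
$$\rho=\exp\Big(-\int_0^1\theta\,d\mathcal W-\frac12\int_0^1\theta^2\,dt\Big)=\frac{h(\mathcal W_1)}{\mathbb Eh(\mathcal W_1)} .$$
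It is bounded and atomless, and its quantile function is proportional to $h\circ\mathcal N^{-1}$. ∎

**Lemma A.2.** *In the setting of (4.3) and (4.4), for $J=0$ and for every cell index $J$ there are $c_1<\dots<c_l\le J$, with $0\le l\le k-1$, such that*
$$R^{c_{a+1}-c_a}\ge L\quad(a<l),\qquad(L-1)\sum_{a=1}^lL^{l-a}d_{c_a}\ge A_J .$$

*Proof.* If $A_J=0$, take $l=0$. Otherwise put $P_c=Q_1\cdots Q_c$. Each $Q_c$ is a positive integer, so $Q_c\le2^{Q_c-1}$. Hence (4.4) gives $P_J\le K^{k-1}$ and $Q_c\le Q$. By (4.3),
$$\frac{A_c}{P_c}=\sum_{j\le c}(Q_j-1)\frac{d_j}{P_j}.$$
Thus $\lambda=\max_{c\le J}d_c/P_c$ is positive, and $A_c\le Q\lambda P_c$ for $c\le J$.

Let $c_1$ attain the maximum. Given $c_a$, let $c_{a+1}$ be the first $c\le J$ with $P_c>KP_{c_a}$. Stop at $c_l$ when there is none. If $l\ge2$, then $K^{l-1}<P_J\le K^{k-1}$, so $l\le k-1$ in all cases. Also $Q^{c_{a+1}-c_a}>K$, which gives $R^{c_{a+1}-c_a}>K^2\ge L$.

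Put $E_0=0$ and $E_a=LE_{a-1}+(L-1)d_{c_a}$, so that $E_l$ is the sum in the statement. We show by induction that
$$E_a\ge(L-1)\lambda P_{c_a}\ge2QK\lambda P_{c_a}.$$
This holds for $a=1$ by the choice of $c_1$. For $c=c_{a+1}$ we have $Q_c>1$, so
$$d_c>-A_{c-1}\ge-QK\lambda P_{c_a}\ge-E_a/2 .$$
Since $P_c\le QKP_{c_a}$, it follows that $E_{a+1}\ge LE_a/2\ge LQK\lambda P_{c_a}\ge L\lambda P_c$.

Finally $P_J\le KP_{c_l}$, and therefore $A_J\le QK\lambda P_{c_l}\le E_l$. ∎
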